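# On the Value of the Augmented Lagrangian in Decomposition for Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixed integer programs whose blocks share $n$ bounded linking variables. We study methods that solve one block at a time, with earlier cuts as side constraints and a quadratic augmenting term of fixed weight $\sigma\ge0$. We show that the augmenting term can always be removed: $T$ repetitions with standard Lagrangian subproblems recover any bound obtained with it, up to $O(\sigma/T)$. For a fixed dimension and number of blocks, and a given exact penalty parameter, we then determine for every $\sigma$ the order of the worst-case number of subproblems needed to prove a bound within $\varepsilon$ of the optimum. It is $\varepsilon^{-(n+2)}$ for $\sigma=0$, $\varepsilon^{-(n+1)}$ for fixed $\sigma>0$, and $\varepsilon^{-n}$ for the best $\sigma$. On each bounded rational mixed integer linear program, $T$ rounds of cuts reduce the gap to $O(1/T)$ without the augmenting term and to $O(1/T^2)$ with it, and neither exponent can be improved in general. The lower bounds concern cuts in the linking variables and block costs, without branching.

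## 1 Introduction

Lagrangian duality is useful in *Integer Programming* (IP) largely because it decomposes. Once the constraints joining the blocks of a problem are relaxed, each block can be solved separately, as in column generation and dual decomposition [6, 13]. The resulting bound is that of the problem in which each block is replaced by its convex hull [11], so a duality gap usually remains.

An augmenting term closes this gap. Boland and Eberhard [5] studied the augmented Lagrangian dual for IP and its behaviour as the penalty parameter grows. Feizollahi, Ahmed and Sun [9] showed that a finite parameter suffices for rational mixed integer linear programs when the penalty is a norm, and this has been extended to nonlinear problems [4, 12, 18]. However, the penalty couples the blocks again. Two questions were therefore raised in [5]. Can its effect be reproduced inside a convexification procedure, or by a diagonalized penalty, so that the problem still decomposes? And does the augmenting term improve convergence in IP, as it does in convex optimization?

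Two families of convergent methods have since appeared. One keeps a penalty in each block subproblem and generates nonconvex cuts [1, 22, 24]. The other uses linear cuts only, but passes the cuts already found back to the subproblems [16]. To our knowledge, no rate of convergence is known for the second family, and no quantitative comparison of the two has been proved.

We answer both questions in a model that combines the two mechanisms. A subproblem involves the integer variables of one block, the cuts found earlier, and a quadratic penalty of fixed weight $\sigma\ge0$. Theorem 1 shows that the penalty adds no strength. Whatever is proved with it can be proved without it, up to an error $\varepsilon$, using $\lceil\sigma R^2/\varepsilon\rceil$ times as many subproblems, where $R$ bounds the norm of the linking variables.

The penalty does add speed, and our main result, Theorem 3, measures this for every $\sigma$. Suppose that a norm penalty of weight $L$ is exact. Fix $L$, $R$, the number $n$ of linking variables and the number of blocks (at least two). The effort needed to prove a bound within $\varepsilon$ of the optimum then has the following orders as $\varepsilon\downarrow0$.

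| | $\sigma=0$ | fixed $\sigma>0$ | $\sigma=L^2/\varepsilon$ |
|---|---|---|---|
| Subproblems, worst case | $\varepsilon^{-(n+2)}$ | $\varepsilon^{-(n+1)}$ | $\varepsilon^{-n}$ |
| Rounds, worst case | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $1$ |
| Rounds, one fixed bounded mixed integer linear program | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1/2})$ | $O(1)$ |

The upper bounds in the second row do not depend on $n$ or on the number of blocks. Those in the third row are attained by an example with two linking variables and two binary variables. Taking $\sigma$ much larger than $L^2/\varepsilon$ makes the number of subproblems grow again.

Our lower bounds hold even for a method that knows the whole instance and chooses its subproblems optimally. They do not cover branching, or cuts involving the private variables of a block. We count subproblems and rounds, and not the work of solving a subproblem or the master problem.

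## 2 Lagrangian and Augmented Lagrangian Decomposition

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones and $e_i$ for a unit vector. Inner products are denoted by juxtaposition. Let $D\subseteq\mathbf R^n$ be compact and convex, with $\|x\|\le R$ on $D$ for some $R>0$. The problem is

$$z^{IP}:=\min_{x\in D}\ \sum_{i=1}^N p_iv_i(x), \tag{1}$$

where the weights $p_i>0$ sum to one and each $v_i:D\to\mathbf R\cup\{+\infty\}$ is lower semi-continuous. We assume that $z^{IP}$ is finite. In applications $v_i(x)=\min\{c_i\xi\mid(x,\xi)\in X_i\}$ for a compact mixed integer set $X_i$, which includes any integrality conditions on $x$. We call (1) a *bounded MILP* if $D$ is a polytope, each $X_i$ is a bounded mixed integer linear set, and all data are rational.

Give each block a copy of the linking variables and relax the equations between the copies. With a penalty of weight $s\ge0$ this yields

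$$z_s^{LR+}(\lambda):=\min_{y\in D}\sum_ip_im_i(y),\qquad m_i(y):=\min_{x\in D}\big[v_i(x)+\lambda_i(y-x)+s\|y-x\|^2\big], \tag{2}$$

and the augmented Lagrangian dual $z_s^{LD+}:=\sup_\lambda z_s^{LR+}(\lambda)\le z^{IP}$.

We now describe the methods to be compared. The master problem has variables $(x,\theta)\in D\times\mathbf R^N$, where $\theta_i$ stands for the cost of block $i$. For $\tau\in\mathbf R^N_+$ put $|\tau|:=\sum_j\tau_j$.

**Definition 1** *Fix $\sigma\ge0$. A* cut *is an inequality*

$$\tau\theta+\sigma|\tau|\,\|x\|^2\ \ge\ \alpha+\beta x,\qquad \tau\in\mathbf R_+^N,\ \ \beta\in\mathbf R^n,\ \ \alpha\in\mathbf R. \tag{3}$$

*A* derivation with penalty $\sigma$ *is a finite list of cuts, divided into rounds, such that for each cut there is a block $i$ with*

$$\alpha\le\inf\big\{\tau\theta+\sigma|\tau|\,\|x\|^2-\beta x\ \big|\ x\in D,\ \ \theta_i\ge v_i(x),\ \ (x,\theta)\text{ satisfies the cuts of earlier rounds}\big\}. \tag{4}$$

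*Its* bound *is the infimum of $p\theta$ over the points of $D\times\mathbf R^N$ satisfying all its cuts. We write $z_T(\sigma)$ for the supremum of the bounds of derivations with penalty $\sigma$ and at most $T$ rounds.*

Each cut costs one subproblem (4), and the subproblems of a round can be solved in parallel. A proximal centre $y$ is absorbed by $\alpha$ and $\beta$. Thus (4), with $\tau=e_i$ and no earlier cuts, is the usual block step of the alternating direction method of multipliers. If also $\sigma=0$, it produces a Lagrangian cut [25]. For a bounded MILP and $\sigma=0$, the master problem is a linear program, and (4) is a mixed integer linear program with the integer variables of one block.

By induction on the rounds,

$$\text{every }(x,\theta)\in D\times\mathbf R^N\text{ with }\theta_i\ge v_i(x)\text{ for all }i\text{ satisfies every cut of every derivation.} \tag{5}$$

In particular $z_T(\sigma)\le z^{IP}$. Our first result removes the penalty from an arbitrary derivation. The idea is that the cuts already found imply a curved lower bound on the objective, so a multiple of the objective can stand in for the penalty.

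**Theorem 1** *Suppose a derivation with penalty $s$ has $S$ cuts, $d$ rounds and a finite bound $\zeta$. Then for every $T\ge1$ there is a derivation with penalty $0$ that has $TS$ cuts, $Td$ rounds and a bound of at least $\zeta-sR^2/T$.*

**Proof.** Define the affine functions $\varphi_t(\theta):=(t-1)(p\theta-\zeta)+sR^2$. We repeat the given derivation $T$ times. In repetition $t$, its cut $\tau\theta+s|\tau|\|x\|^2\ge\alpha+\beta x$ is replaced by

$$\tau\theta+|\tau|\,\varphi_t(\theta)\ge\alpha+\beta x. \tag{6}$$

This has the form (3) with penalty $0$ and coefficient vector $\tau+(t-1)|\tau|p\ge0$.

We claim that the first $t-1$ repetitions form a derivation whose cuts imply $\varphi_t(\theta)\ge s\|x\|^2$. For $t=1$ this says $R\ge\|x\|$. Assume it for $t$. Given $(x,\theta)$ satisfying those cuts, put

$$\theta':=\theta+\big(\varphi_t(\theta)-s\|x\|^2\big)\mathbf 1\ \ge\ \theta .$$

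Then $(x,\theta)$ satisfies (6) if and only if $(x,\theta')$ satisfies the original cut. Moreover $\theta_i\ge v_i(x)$ implies $\theta_i'\ge v_i(x)$. So if $(x,\theta)$ is feasible for a subproblem of repetition $t$, then $(x,\theta')$ is feasible for the corresponding original subproblem. Hence the cuts (6) meet condition (4).

If $(x,\theta)$ also satisfies all cuts of repetition $t$, then $p\theta'\ge\zeta$. This rearranges to $\varphi_{t+1}(\theta)\ge s\|x\|^2$, which proves the claim. Finally, $\varphi_{T+1}(\theta)\ge0$ gives $p\theta\ge\zeta-sR^2/T$. ■

To relate derivations to (2), call a finite set $Y\subseteq D$ a *$\rho$-net* if every point of $D$ is within distance $\rho$ of it. A maximal $\rho$-separated set is such a net, and by comparing volumes it has at most $(1+2R/\rho)^n$ points.

**Lemma 1** *Let $s\ge0$ and $\lambda$ be given, and let $Y$ be a $\rho$-net. For $y\in Y$ the function*

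$$\ell_{iy}(x):=m_i(y)-\lambda_i(y-x)+s\big(\|x\|^2-\|x-y\|^2\big)$$

*is affine. On $D$, the functions $g_i:=\max_{y\in Y}\ell_{iy}$ satisfy*

$$g_i(x)\le v_i(x)+s\|x\|^2,\qquad \sum_ip_ig_i(x)\ge z_s^{LR+}(\lambda)-s\rho^2-\rho\Big\|\sum_ip_i\lambda_i\Big\|+s\|x\|^2 .$$

**Proof.** The first inequality follows from the definition of $m_i$. For the second, bound each $g_i(x)$ below by $\ell_{iy}(x)$, using one point $y\in Y$ with $\|x-y\|\le\rho$. ■

**Corollary 1** *For all $s\ge0$ and $T\ge1$ we have $z_T(0)\ge z_s^{LD+}-sR^2/T$. Consequently $z_T(0)\to z^{IP}$ as $T\to\infty$.*

**Proof.** By Lemma 1, the cuts $\theta_i+s\|x\|^2\ge\ell_{iy}(x)$ form one round with penalty $s$. Apply Theorem 1, let $\rho\downarrow0$, and take the supremum over $\lambda$.

For the limit it suffices to show $z_s^{LR+}(0)\to z^{IP}$ as $s\to\infty$. The $v_i$ are bounded below, so minimizers $(y,x_1,\dots,x_N)$ in (2) satisfy $\|y-x_i\|\to0$. Compactness and lower semi-continuity give the result. ■

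This also covers the form used in [5], which for minimization reads $\min\{\sum_ic_i\xi_i\mid\sum_iA_i\xi_i=b,\ \xi_i\in X_i\}$. Suppose it is feasible and the $X_i$ are compact. Take $x=(u_1,\dots,u_N)$, $p_i=1/N$ and

$$v_i(x)=N\min\{c_i\xi_i\mid\xi_i\in X_i,\ A_i\xi_i=u_i\}.$$

Let $D=\{x\mid\sum_iu_i=b,\ \|x\|\le R\}$, with $R$ large enough that $D$ contains an optimal allocation. Given a multiplier $\pi$ and a weight $\gamma\ge0$, define $\lambda_i$ by $\lambda_ix=N\pi u_i$ and put $s=\gamma N^2$. For $y\in D$ the residuals $y_i-A_i\xi_i$ sum to $b-A\xi$. The Cauchy–Schwarz inequality therefore gives

$$z_s^{LR+}(\lambda)\ge\min_{\xi_i\in X_i}\big[c\xi+\pi(b-A\xi)+\gamma\|b-A\xi\|^2\big].$$

Hence $z_T(0)$ is at least the value of this nonseparable augmented Lagrangian dual, less $\gamma N^2R^2/T$.

## 3 The Cost of Closing the Duality Gap

We measure the difficulty of an instance by its exact penalty parameter.

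**Assumption 1:** The number $L>0$ satisfies $z^{IP}=\min_{y\in D}\sum_ip_i\min_{x\in D}\big[v_i(x)+L\|y-x\|\big]$.

This holds if each $v_i$ is $L$-Lipschitz. It also holds, for some $L$, for every bounded MILP, where the $v_i$ may be discontinuous. Indeed, for a feasible and bounded rational mixed integer linear program, any norm penalty is exact at some finite weight, for any fixed multiplier ([9]; see also [12, Theorem 11(b)]). Since $Lr\le sr^2+L^2/(4s)$, Assumption 1 gives

$$z_s^{LR+}(0)\ge z^{IP}-\frac{L^2}{4s}\qquad\text{for all } s>0. \tag{7}$$

**Assumption 2:** Each $v_i$ is the minimum of $K_i<\infty$ proper, lower semi-continuous, convex functions $v_{ik}$ on $D$.

A bounded MILP satisfies this, with one polyhedral function for each feasible value of the integer variables of block $i$.

All our remaining upper bounds come from a weighted form of the argument for Theorem 1.

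**Proposition 1** *Let $w_1,\dots,w_T>0$ and $W_t:=w_1+\dots+w_t$. Let $\Phi_0=0$, and let $\Phi_1,\dots,\Phi_T$ be nonnegative functions on $D$ with $\Phi_t-\Phi_{t-1}\le\Delta_t$ for numbers $\Delta_t$. Put $\Psi_t(x):=\Phi_t(x)+\sigma W_t\|x\|^2$. Suppose there are numbers $\zeta_t$ and functions $g_{it}$, each a maximum of finitely many affine functions, such that on $D$*

$$g_{it}\le w_tv_i+\Psi_t,\qquad \sum_ip_ig_{it}\ge w_t\zeta_t+\Psi_t. \tag{8}$$

*Then there is a derivation with penalty $\sigma$, $T$ rounds, and one cut for each affine function used, whose bound is at least $W_T^{-1}\sum_t(w_t\zeta_t-\Delta_t)$.*

**Proof.** Put $Z_t:=\sum_{j\le t}(w_j\zeta_j-\Delta_j)$, with $Z_0=W_0=0$. We construct the rounds so that the first $t$ of them imply

$$W_t\,p\theta\ge Z_t+\Phi_t(x). \tag{9}$$

This is trivial for $t=0$. In round $t$, block $i$ uses $\tau^i:=w_te_i+W_{t-1}p$, for which $|\tau^i|=W_t$. On the feasible set of its subproblem,

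$$\tau^i\theta+\sigma W_t\|x\|^2\ \ge\ w_tv_i(x)+Z_{t-1}+\Phi_{t-1}(x)+\sigma W_t\|x\|^2\ \ge\ g_{it}(x)+Z_{t-1}-\Delta_t .$$

The inequality between the outer terms is a finite family of cuts, which we add. Multiply it by $p_i$ and sum over $i$. As $\sum_ip_i\tau^i=W_tp$, the second part of (8) gives (9). The bound follows from $\Phi_T\ge0$. ■

In the next two statements, a term with $\sigma$ in its denominator is omitted when $\sigma=0$.

**Theorem 2** *Suppose Assumption 1 holds. Then for all $\sigma\ge0$ and $T\ge1$,*

$$z^{IP}-z_T(\sigma)\le\min\Big\{\frac{LR}{\sqrt T},\ \frac{L^2}{\sigma T}\Big\}. \tag{10}$$

*If Assumption 2 also holds and $\Lambda:=L\sum_i(K_i-1)$, then*

$$z^{IP}-z_T(\sigma)\le\min\Big\{\frac{2\Lambda R}{T},\ \frac{9\Lambda^2}{2\sigma T^2}\Big\}. \tag{11}$$

**Proof.** For (10), take $\Phi_t(x)=\kappa\|x\|^2$ for $t\ge1$, with $\Delta_1=\kappa R^2$ and all other $\Delta_t$ zero. Then $\Psi_t(x)=w_ts_t\|x\|^2$, where $s_t:=(\kappa+\sigma W_t)/w_t$. Apply Lemma 1 with $s=s_t$ and $\lambda=0$, and multiply by $w_t$. By (7), condition (8) holds with $\zeta_t=z^{IP}-L^2/(4s_t)-s_t\rho^2$. We obtain a derivation with $NT|Y|$ cuts whose bound falls short of $z^{IP}$ by at most

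$$\frac1{W_T}\Big(\kappa R^2+\sum_{t=1}^T\frac{w_tL^2}{4s_t}\Big)+\rho^2\max_ts_t. \tag{12}$$

We use two choices of the parameters.

- (A) Take $w_t=1$ and $\kappa=L\sqrt T/(2R)$. Then $s_t=\kappa+\sigma t\ge\kappa$, and the first term of (12) is at most $LR/\sqrt T$.
- (B) For $\sigma>0$, take $w_t=t$ and $\kappa=0$. Then $s_t=\sigma(t+1)/2$, and the first term of (12) is at most $L^2/(\sigma T)$.

Letting $\rho\downarrow0$ proves (10).

For (11), define $f_{ik}(y):=\min_{x\in D}[v_{ik}(x)+L\|y-x\|]$. These functions are convex and $L$-Lipschitz on $\mathbf R^n$. Put $f_i:=\min_kf_{ik}$. On $D$ we have $f_i\le v_i$, and $\sum_ip_if_i\ge z^{IP}$ by Assumption 1. The function

$$\Gamma:=\sum_i\Big(\sum_kf_{ik}-f_i\Big)=\sum_i\max_k\sum_{l\ne k}f_{il}$$

is convex and $\Lambda$-Lipschitz. Each $f_i+\Gamma$ is also convex, being $\sum_kf_{ik}$ plus the convex terms of the other blocks.

Suppose $\Phi_t$ is chosen so that each $w_tf_i+\Psi_t$ is finite and convex on $\mathbf R^n$. Let $g_{it}$ be the maximum of its supporting affine functions at the points of a fine net. Then (8) holds with $\zeta_t$ as close to $z^{IP}$ as we wish, so

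$$z^{IP}-z_T(\sigma)\le W_T^{-1}\sum_t\Delta_t .$$

The choice $w_t=1$ and $\Phi_t=\Gamma-\min_D\Gamma$ has this property. It allows $\Delta_1=2\Lambda R$ and all other $\Delta_t$ zero, which gives the first bound in (11).

For the second bound let $\sigma>0$ and $w_t=t(t+1)$. Then $W_t=t(t+1)(t+2)/3$, and we put $s_t:=\sigma W_t/w_t=\sigma(t+2)/3$. Define

$$\Gamma^s(x):=\min_{y\in\mathbf R^n}\big[\Gamma(y)+s\|x-y\|^2\big].$$

The difference $\Gamma-\Gamma^s$ lies in $[0,\Lambda^2/(4s)]$ and is non-increasing in $s$. The function $s\|x\|^2-\Gamma^s(x)$ is convex, being a supremum of affine functions. Take $\Phi_t:=w_t(\Gamma-\Gamma^{s_t})$. Then

$$w_tf_i+\Psi_t=w_t(f_i+\Gamma)+w_t\big(s_t\|x\|^2-\Gamma^{s_t}\big)$$

is convex. With $w_0=0$ we also have

$$\Phi_t-\Phi_{t-1}\le(w_t-w_{t-1})\frac{\Lambda^2}{4s_t}\le\frac{3\Lambda^2}{2\sigma}=:\Delta_t .$$

Dividing the sum of these $T$ terms by $W_T$ completes the proof. ■

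Both exponents of $T$ in (11) are sharp, already when each block has one binary variable.

**Proposition 2** *Let $D=[-1,1]^2$, $p=(\frac12,\frac12)$ and $v_1(x)=|x_1|-|x_2|=-v_2(x)$. Then for all $\sigma\ge0$ and $T\ge1$,*

$$z^{IP}-z_T(\sigma)\ge\min\Big\{\frac1{8T},\ \frac1{64\sigma T^2}\Big\}.$$

**Proof.** Here $z^{IP}=0$. Put

$$d:=\min\Big\{1,\frac1{8\sigma T}\Big\},\qquad q:=\frac1{4T},\qquad r:=qd,\qquad h_t:=r\Big(1-\frac t{2T}\Big).$$

We claim that $(x,-h_t\mathbf 1)$ satisfies all cuts of the first $t$ rounds, for each of the four points $x=(\pm r,0)$, $(0,\pm r)$. This is trivial for $t=0$.

Consider a cut of round $t+1$. By symmetry we may assume it comes from block 1. As $v_1(0,\pm r)=-r\le-h_t$, the cut holds at $((0,\pm r),-h_t\mathbf 1)$. It then holds at $((0,\pm r),-h_{t+1}\mathbf 1)$ too, because $\tau\ge0$. By (5) it also holds at $((d,\pm d),0)$.

Average the inequalities at $((0,\pm r),-h_t\mathbf 1)$, each with weight $(1-q)/2$, and those at $((d,\pm d),0)$, each with weight $q/2$. The mean of the four values of $x$ is $(r,0)$, so

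$$\alpha+\beta(r,0)\ \le\ |\tau|\big[(1-q)(\sigma r^2-h_t)+2q\sigma d^2\big]\ \le\ |\tau|\big[\sigma r^2-h_t+r(q+2\sigma d)\big]\ \le\ |\tau|\big[\sigma r^2-h_{t+1}\big].$$

Thus the cut holds at $((r,0),-h_{t+1}\mathbf 1)$, and the same argument applies to $(-r,0)$. This proves the claim. Hence $z_T(\sigma)\le-h_T=-d/(8T)$. ■

**Corollary 2** *For each bounded MILP there is a constant $C$ such that, for $0<\varepsilon\le1$, some derivation with penalty $0$ and at most $C/\varepsilon$ cuts has bound at least $z^{IP}-\varepsilon$. The instance of Proposition 2 needs at least $1/(8\varepsilon)$ cuts.*

**Proof.** In the proof of the first bound in (11), define $f_{ik}$ with the $\ell_1$ norm. Since $\|\cdot\|_1\ge\|\cdot\|$, we still have $\sum_ip_if_i\ge z^{IP}$ on $D$. The convex functions $f_i+\Gamma-\min_D\Gamma$ are now polyhedral, so they can serve as the $g_{it}$, with $\zeta_t=z^{IP}$. Every round then has the same number of cuts, and the gap after $T$ rounds is $O(1/T)$. The lower bound follows from Proposition 2, since empty rounds may be deleted. ■

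We now come to the worst-case number of subproblems. The hard instance is built from a function that oscillates along every line.

**Lemma 2** *For each $n$ there are a constant $C_n$ and a piecewise linear, $C_n$-Lipschitz function $\omega:\mathbf R^n\to[-1,1]$ that takes both values $-1$ and $1$ on every closed segment of length one.*

**Proof.** See the Appendix. ■

**Theorem 3** *Let $n\ge1$, $N\ge2$, $L,R>0$, $\sigma\ge0$ and $0<\varepsilon\le LR/(4\sqrt n)$. Put*

$$a:=\frac{LR}{\varepsilon},\qquad u:=\frac{\sigma R^2}{\varepsilon},\qquad T^*:=1+\frac{a^2}{1+u},\qquad S^*:=T^*\,(a^2+u)^{n/2}.$$

1. *Every instance satisfying Assumption 1 has a derivation with penalty $\sigma$ and bound at least $z^{IP}-\varepsilon$ that uses at most $10\,T^*$ rounds and $10\cdot9^nNS^*$ cuts. The objective functions of its subproblems can be chosen without knowing the $v_i$.*
2. *There is an instance, independent of $\sigma$, in which $D$ is a cube and the $v_i$ are piecewise linear and $L$-Lipschitz, such that every derivation with penalty $\sigma$ and bound at least $z^{IP}-\varepsilon$ has at least $c_nT^*$ rounds and $c_nS^*$ cuts. Here $c_n>0$ depends only on $n$.*

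**Proof.** Note that $a\ge4$. For part 1 we return to (12). If $u\le1$, use choice (A) with $T=\lceil4a^2\rceil$. If $u>1$, use choice (B) with $T=\lceil2a^2/u\rceil$. In both cases the first term of (12) is at most $\varepsilon/2$, and

$$T\le10\,T^*,\qquad \max_ts_t\le7(a^2+u)\,\varepsilon/R^2 .$$

Take $\rho^2=R^2/(14(a^2+u))$. The second term of (12) is then at most $\varepsilon/2$, and there is a $\rho$-net with $|Y|\le9^n(a^2+u)^{n/2}$. The vectors $\tau^i$ and the slopes $\beta=2w_ts_ty$ do not involve the $v_i$. Taking each $\alpha$ to be the actual value of its subproblem can only strengthen the cuts. This proves part 1.

*The instance.* For part 2, let $r:=R/\sqrt n$, $D:=[-r,r]^n$ and $\delta:=4\varepsilon C_n/L=4C_nR/a$. Define

$$h(x):=-4\varepsilon\big(1-\|x\|_\infty/r\big),\qquad v_1(x):=\max\big\{h(x),\ \min\{-h(x),\ 4\varepsilon\,\omega(x/\delta)\}\big\}.$$

Let $v_2=\dots=v_N=-v_1$, let $p_1=1/2$, and let the other weights be equal. Then $z^{IP}=0$ and $|v_i|\le4\varepsilon$. Each $v_i$ is piecewise linear, and it is $L$-Lipschitz because $4\varepsilon/r\le L$. For every $i$, the set

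$$E_i:=\{x\in D\mid v_i(x)=h(x)\}$$

contains the boundary of $D$. By Lemma 2 it also meets every closed segment of length $\delta$ in $D$.

*Every cut acts locally.* Consider a derivation with bound at least $-\varepsilon$. By (5), a cut with $\tau=0$ holds on all of $D$ and can be deleted. Scale the other cuts so that $|\tau|=1$, and let $\ell_1,\dots,\ell_S$ be their right-hand sides, in order. Define convex functions on $D$ by

$$H_0(x):=h(x)+\sigma\|x\|^2,\qquad H_k:=\max\{H_{k-1},\ell_k\}.$$

For $x\in D$, the point $\big(x,(H_j(x)-\sigma\|x\|^2)\mathbf 1\big)$ satisfies the first $j$ cuts. Taking $j=S$ gives

$$H_S(x)-\sigma\|x\|^2\ge-\varepsilon\qquad\text{on }D. \tag{13}$$

Suppose cut $k$ comes from block $i$, and the earlier rounds contain $j$ cuts. For $x\in E_i$ the point above has $\theta_i\ge h(x)=v_i(x)$, so it is feasible in (4). Hence $\ell_k\le H_j$ on $E_i$. The set $\{x\in D\mid\ell_k(x)>H_j(x)\}$ is convex and misses $E_i$. Therefore

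$$\{x\in D\mid\ell_k(x)>H_j(x)\}\ \text{ misses the boundary of }D\text{ and has diameter at most }\delta. \tag{14}$$

*The number of rounds.* Put $\mu:=\sigma+2\varepsilon/r^2$ and

$$U_t(x):=-2\varepsilon+\mu\|x\|^2+t\mu\delta^2/4.$$

We claim that $H_j\le U_t$ on $D$ when $j$ counts the cuts of the first $t$ rounds. For $t=0$ this follows from $2\|x\|_\infty/r\le1+\|x\|^2/r^2$.

Let cut $k$ belong to round $t+1$. The set $\{x\in\mathbf R^n\mid\ell_k(x)>U_t(x)\}$ is empty, or is an open ball of radius $(\max(\ell_k-U_t)/\mu)^{1/2}$. If it meets $D$, then by (14) it lies inside $D$ and has radius at most $\delta/2$. In every case $\ell_k\le U_{t+1}$ on $D$, which proves the claim.

By (13) at $x=0$, the number $T$ of rounds satisfies

$$T\ge\frac{4\varepsilon}{\mu\delta^2}=\frac{a^2}{4C_n^2(u+2n)}.$$

Together with $T\ge1$, this gives $T\ge c_nT^*$. Here and below, $c_n$ may decrease from line to line.

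*The number of cuts.* All integrals are over $D$. Put $F_k:=H_k-H_{k-1}\ge0$, $F:=H_S-H_0$ and $M:=\int F$. The cube $D/2$ has volume $r^n$, and $h\le-2\varepsilon$ on it. So (13) gives $M\ge\varepsilon r^n$.

By (14), the Lipschitz function $F_k$ vanishes on the boundary of $D$ and outside a cube of side $\delta$. Integrating along one coordinate and applying the Cauchy–Schwarz inequality, we get

$$\Big(\int F_k\Big)^2\le\delta^2\Big(\int\|\nabla F_k\|\Big)^2\le\delta^{n+2}\int\|\nabla F_k\|^2. \tag{15}$$

Where $F_k>0$, the gradient of $H_k$ is the constant vector $\nabla\ell_k$. Elsewhere $\nabla F_k=0$ almost everywhere. Since $\int\nabla F_k=0$, it follows that $\int\nabla H_k\nabla F_k=0$, and hence

$$\int\|\nabla F_k\|^2=\int\|\nabla H_{k-1}\|^2-\int\|\nabla H_k\|^2 .$$

Sum over $k$, substitute $\nabla H_0=\nabla h+2\sigma x$, and use $\int x\nabla F=-nM$. This yields

$$\sum_k\int\|\nabla F_k\|^2=-\int\big(2\nabla h\nabla F+\|\nabla F\|^2\big)+4n\sigma M\ \le\ \int\|\nabla h\|^2+4n\sigma M. \tag{16}$$

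Here $\int\|\nabla h\|^2=(4\varepsilon/r)^2(2r)^n\le2^{n+4}\varepsilon M/r^2$. Combining (15) and (16) with $M^2\le S\sum_k(\int F_k)^2$, we obtain

$$S\ \ge\ \frac{\varepsilon r^n}{\delta^{n+2}\,\big(2^{n+4}\varepsilon/r^2+4n\sigma\big)}\ \ge\ c_n\frac{a^{n+2}}{1+u}.$$

If $u\le a^2$, then $S^*\le3\cdot2^{n/2}a^{n+2}/(1+u)$ and we are done.

Finally suppose $u>a^2$, so that $S^*\le2(2u)^{n/2}$. Put $q_k(x):=\ell_k(x)-\sigma\|x\|^2$. By (5), applied to $(x,4\varepsilon\mathbf 1)$, we have $q_k\le4\varepsilon$ on $D$. If $y_k$ maximizes $q_k$ over $D$, then $q_k(x)\le4\varepsilon-\sigma\|x-y_k\|^2$ on $D$. By (13), every $x\in D/2$ has $q_k(x)\ge-\varepsilon$ for some $k$. So $S$ balls of radius $\sqrt{5\varepsilon/\sigma}$ cover $D/2$, and comparing volumes gives $S\ge c_nu^{n/2}$. ■

For $\sigma\le L^2/\varepsilon$, Theorem 3 says that the augmenting term divides the worst-case number of subproblems by $1+\sigma R^2/\varepsilon$, up to constants depending on $n$ and $N$. The number of repetitions in Theorem 1 is therefore of the best possible order in this range, in every dimension. The bounds on rounds also show that the exponents of $T$ in (10) cannot be improved.

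The two lower bounds on rounds do not use the finiteness of a round. They therefore remain valid for cuts in which $\alpha+\beta x$ is replaced by a supremum of affine functions. This includes cuts with any penalty smaller than $\sigma$.

## 4 Comparison with Previous Decomposition Results

The results of [4, 5, 9, 12, 18] concern the value of the augmented Lagrangian dual and the size of an exact penalty parameter. We take such a parameter as given, in Assumption 1, and ask what it costs to reach the dual value one block at a time.

The closest earlier method is that of van der Laan and Romeijnders [16]. Their *scaled cuts* add a multiple of the current outer approximation to each scenario subproblem, and this idea underlies Theorem 1 and Proposition 1. They prove convergence to the convex envelope of the expected recourse function, so for two-stage mixed integer linear programs the limit in Corollary 1 is due to them. When $\sigma=0$, the proof of Theorem 2 needs only the averages, over the blocks, of the cuts at each net point. These averages are scaled cuts, so (10) and (11) give rates for the optimal value of their closure. Proposition 2 and Theorem 3 limit what any choice of scaled cuts can achieve.

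Augmented Lagrangian cuts with a norm penalty are used in [1, 22, 24]. Zhang and Sun [24] give upper and lower iteration bounds, with exponent $n$, for dual dynamic programming algorithms of this kind. The entry $\varepsilon^{-n}$ in our table agrees with their results and is not new as an upper bound. The exponents $n+1$ and $n+2$, and the dependence on $\sigma$, appear to be new. Other decomposable strong duals use nonlinear encodings of binary linking variables [2, 7] or nonlinear terms in place of linear multipliers [23]. These lie outside Definition 1.

Repeated convexification has a long history in disjunctive programming [3, 20]. Cook, Kannan and Schrijver [8] showed that it need not terminate for mixed integer sets, and Proposition 2 is a quantitative example in that spirit. Kojima and Takeda [15] bounded the number of iterations of successive convex relaxations of quadratic systems.

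Several of our tools come from elsewhere. The weights in Proposition 1 imitate dual averaging [19] and the averaging used for strongly convex problems [17]. Indeed, (10) has the form of the subgradient rates for convex and for strongly convex minimization, although (1) is not convex. The function $\Gamma$ comes from the classical representation of a minimum as a difference of convex functions [14]. The comparison in (15) and (16), between the progress made by a step and the energy it consumes, adapts an argument of Paterson, Peres, Thorup, Winkler and Zwick [21]. Florescu, Peres and Rácz [10] extended that argument to the transport of mass on $\mathbf Z^n$, where the exponent $n+2$ also occurs.

## 5 Conclusions and Future Work

The effect of a quadratic augmenting term can be reproduced by standard Lagrangian subproblems, provided that earlier cuts are kept inside the convexification of each block. The term itself buys speed. In the worst case the number of subproblems is smallest when $\sigma$ is of order $L^2/\varepsilon$, and it is then lower than for $\sigma=0$ by a factor of order $(LR/\varepsilon)^2$. In practice this saving must be weighed against the nonconvex master problem that $\sigma>0$ creates.

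Our upper bounds use a prescribed family of subproblems. We do not know whether a method that cuts only at the current master solution attains them. We also do not know whether the lower bound on the number of cuts survives when each cut may choose its own penalty in $[0,\sigma]$. For multistage problems, it remains to determine how the cost of removing the penalty grows with the number of stages.

## Appendix

**Proof.** [Lemma 2] Let $\phi(x):=\sum_j\operatorname{dist}(x_j,\mathbf Z)^2$, and consider a segment of length one. Each coordinate that is not constant on the segment takes a value in $\mathbf Z+\frac12$ at no more than one point of its relative interior. These points divide the segment into at most $n+1$ pieces, so one piece has length $l\ge1/(n+1)$.

On that piece $\phi$ is the squared distance to a fixed integer point. The mean of its values at the two ends therefore exceeds its value at the midpoint by $l^2/4$. So $\phi$ varies by at least $2\eta$ on the segment, where $\eta:=1/(8(n+1)^2)$.

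Interpolating each term of $\phi$ on a fine grid gives a continuous, piecewise linear, $\mathbf Z^n$-periodic function $\tilde\phi$ with $|\tilde\phi-\phi|\le\eta/2$. On every segment of length one, the values of $\tilde\phi/\eta$ contain a closed interval of length one. They therefore include an integer and a point of $\mathbf Z+\frac12$. The function

$$\omega:=4\operatorname{dist}(\tilde\phi/\eta,\mathbf Z)-1$$

thus takes both values $-1$ and $1$ on the segment. It has values in $[-1,1]$ and is continuous, piecewise linear and periodic, hence Lipschitz. ■
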